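# The exact $L_\infty$ minimax constant for time series regression as a function of the strong mixing rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\theta$ be the conditional mean or median function of a stationary time series with a $d$-dimensional covariate, and suppose that $\theta$ is Hölder of order $p\le1$. Put $r=p/(2p+d)$ and $\gamma=d/(2p+d)$. We assume bounds on the law of one covariate and of pairs of covariates. We also assume a conditional moment of order above two (for the mean) or a lower bound on the conditional density (for the median). The strong mixing coefficients are $O(k^{-\beta})$. For every $\beta$ above an explicit threshold $\beta_0$, we find the exact minimax constant, in probability, in front of the $L_\infty$ rate $(n^{-1}\log n)^r$ on a compact set. It equals the constant for independent observations multiplied by
$$\Big\{\max_{k=0,1,\dots}2^k(1-k\beta/\gamma)\Big\}^r .$$
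Thus, when $\beta_0<\beta<\gamma/2$, dependence preserves the rate but increases the constant. The factor disappears if strong mixing is replaced by absolute regularity. For $\beta<\beta_0$ no finite constant exists.

*Key words and phrases.* Exact minimax constant, strong mixing, absolute regularity, conditional mean, conditional median, maximal correlation.

## 1. Statement of results

Let $(\mathbf X_t,Y_t)$, $t\in\mathbb Z$, be a strictly stationary sequence in $\mathbb R^d\times\mathbb R$, observed at times $1,\dots,n$. The function to be estimated is either $\theta(\mathbf x)=E(Y_0\mid\mathbf X_0=\mathbf x)$ or $\theta(\mathbf x)=\operatorname{med}(Y_0\mid\mathbf X_0=\mathbf x)$. Fix a bounded open set $U\subset\mathbb R^d$ and a compact set $C\subset U$ with nonempty interior. Write $\|\cdot\|_\infty$ for the supremum norm on $C$, $\|\cdot\|$ for the Euclidean norm and $V_d$ for the volume of the unit ball.

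Theorem 3 of Truong and Stone (1992) concerns Lipschitz functions and geometric strong mixing. It shows that local averages of bounded responses, and local medians, have $L_\infty$ error below $c(n^{-1}\log n)^{1/(2+d)}$ with probability tending to one, for some unspecified $c$. We determine the best $c$ that any estimator can achieve, under the following weaker conditions.

**Condition 1.** $|\theta(\mathbf x)-\theta(\mathbf x')|\le M_0\|\mathbf x-\mathbf x'\|^p$ for $\mathbf x,\mathbf x'\in U$, where $0<p\le1$.

**Condition 2.** $\mathbf X_0$ has a density $f$, and $f_0\le f\le M_1$ on $U$.

**Condition 3.** For every ball $G\subset U$ of radius $\delta\le1$ and every $j\ge1$,
$$P(\mathbf X_0\in G,\ \mathbf X_j\in G)\le M_2\,\delta^{d+\min(j,d)}.$$

**Example** (Autoregression). Let $\mathbf X_t=(Z_{t-1},\dots,Z_{t-d})$ and $Y_t=Z_t$, where $(Z_t)$ is real and stationary. The pair $(\mathbf X_0,\mathbf X_j)$ involves $d+\min(j,d)$ distinct $Z$'s. Hence Condition 3 holds if the joint densities of at most $2d$ distinct $Z$'s have a common bound, although the pair has no density when $j<d$.

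Part (i) of the next condition is imposed for the mean and part (ii) for the median.

**Condition 4.** For every $\mathbf x\in U$, conditionally on $\mathbf X_0=\mathbf x$:

(i) $Y_0-\theta(\mathbf x)$ has variance at most $\sigma^2$ and $L_\nu$ norm at most $M_3$, where $2<\nu\le\infty$.

(ii) $Y_0$ has a density that is at least $1/(2\sigma)$ on $(\theta(\mathbf x)-\Delta,\theta(\mathbf x)+\Delta)$. In this case we set $\nu=\infty$.

The strong mixing coefficient of two $\sigma$-fields is the supremum of $|P(A\cap A')-P(A)P(A')|$ over $A$ in the first and $A'$ in the second. Let $\alpha(k)$ be this coefficient for the observations at times $t\le0$ and those at times $t\ge k$. Let $\bar\alpha(k)$ be the coefficient of absolute regularity, that is, the total variation distance between the joint law of these two collections and the product of their laws. Then $\alpha(k)\le\bar\alpha(k)$.

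**Condition 5.** (i) $\alpha(k)\le M_4k^{-\beta}$ for $k\ge1$. (ii) $\bar\alpha(k)\le M_4k^{-\beta}$ for $k\ge1$.

All constants are positive and fixed. To exclude degenerate classes, we assume that $f_0\le M_1$, $f_0\operatorname{vol}(U)\le1$, $M_2>(V_df_0)^2$, $M_3>\sigma$ and $\Delta<\sigma$. Let $\mathcal P_\beta$ be the class of laws satisfying Conditions 1–4 and 5(i), and let $\bar{\mathcal P}_\beta$ be the subclass satisfying 5(ii). Set
$$D=\frac dp,\qquad r=\frac1{2+D},\qquad\gamma=\frac D{2+D},\qquad\varepsilon_n=\Big(\frac{\log n}n\Big)^r .$$
The results are expressed through
$$\frac1{\beta_0}=\frac12\max\Big\{1,\ D\Big(1-\frac1\nu\Big)\Big\}-\frac1\nu,\qquad
\Gamma(\beta)=\max_{k=0,1,2,\dots}2^k(\gamma-k\beta),$$
$$c(w)=\bigg[\frac{(D+1)(D+2)\,\sigma^2M_0^D\,w}{V_df_0}\bigg]^r,\qquad w>0 .$$
For the median, and for bounded responses, $\beta_0=2p/d$.

The estimator depends on a number $w>0$. Put
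$$a=c(w)\varepsilon_n,\qquad\delta=(a/M_0)^{1/p},\qquad K(\mathbf u)=(a-M_0\|\mathbf u\|^p)_+ .$$
Polar coordinates give $\int K^2=2V_da^2\delta^d/\{(D+1)(D+2)\}$, so that
$$nf_0\int K^2=2\sigma^2w\log n.\tag{1.1}$$
Let $B=\lceil\log^2n\rceil$, $g=\lceil n/\log^3n\rceil$ and $\ell=\lfloor n/B\rfloor-g$. Choose intervals $I_1,\dots,I_B$ in $\{1,\dots,n\}$, each of length $\ell$, separated by gaps of length $g$. Note that $B\ell/n\to1$. Define
$$H(x)=\begin{cases}x^2/2,&|x|\le1,\\|x|-1/2,&|x|>1,\end{cases}\qquad\psi(x)=-\operatorname{sign}(x)\log\{1-|x|+H(x)\}.$$
The function $\psi$ is odd, nondecreasing and bounded by $\log2$. Take $\chi(y)=y$ for the mean and $\chi(y)=\sigma\operatorname{sign}(y)$ for the median, and set
$$\Psi_{\mathbf x}(y)=\sum_{b=1}^B\psi\Big(\sigma^{-2}\sum_{t\in I_b}K(\mathbf X_t-\mathbf x)\chi(Y_t-y)\Big).$$
Let $C_n$ be a maximal $(\delta/\log n)$-separated subset of $C$. For $\mathbf x\in C_n$, let $\hat\theta_n(\mathbf x)=\sup\{y:\Psi_{\mathbf x}(y)>0\}$, or $0$ if this is not finite. At other points of $C$, use the value at a nearest point of $C_n$.

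Each of the following theorems applies to both the mean and the median.

**Theorem 1.** *Suppose that $\beta>\beta_0$, $w>\Gamma(\beta)$ and $c>c(w)$. Then*
$$\lim_n\ \sup_{P\in\mathcal P_\beta}P\big(\|\hat\theta_n-\theta\|_\infty\ge c\,\varepsilon_n\big)=0 .$$
*If $\mathcal P_\beta$ is replaced by $\bar{\mathcal P}_\beta$, the requirement $w>\Gamma(\beta)$ can be weakened to $w>\gamma$.*

In the next two results, the infimum is over all estimators $T_n$.

**Theorem 2.** *Suppose that $\beta>0$ and $c<c(\Gamma(\beta))$. Then*
$$\lim_n\ \inf_{T_n}\ \sup_{P\in\mathcal P_\beta}P\big(\|T_n-\theta\|_\infty\ge c\,\varepsilon_n\big)=1,$$
*even if the supremum is restricted to laws under which the $\mathbf X_t$ are independent. If $c<c(\gamma)$, it can be restricted to laws under which the pairs $(\mathbf X_t,Y_t)$ are independent.*

For $\beta>\beta_0$, therefore, the exact minimax constant is $c(\Gamma(\beta))$ under strong mixing, and it is $c(\gamma)$ under absolute regularity or independence. The last theorem shows that this range of $\beta$ cannot be enlarged, except perhaps by its endpoint.

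**Theorem 3.** *Suppose that $0<\beta<\beta_0$. Then there is an $s>0$ such that*
$$\liminf_n\ \inf_{T_n}\ \sup_{P\in\bar{\mathcal P}_\beta}P\big(\|T_n-\theta\|_\infty\ge n^{-r+s}\big)\ge1/2 .$$

Theorem 1 is proved in Section 2, and Theorems 2 and 3 in Section 3.

For independent observations, the rate $\varepsilon_n$ is due to Stone (1982). For time series, Tran (1993) removed the boundedness assumption of Truong and Stone (1992). Further results on uniform rates under mixing were obtained by Masry (1996), Hansen (2008), Kong, Linton and Xia (2010) and Chen and Christensen (2015). Deb and Mukherjee (2024) showed, for empirical risk minimization, that rates for independent data can survive nonsummable mixing coefficients. Lovas and Tukora (2026) gave deviation bounds for median-of-means regression under strong mixing. These papers do not identify minimax constants.

The exact $L_\infty$ constant was found by Korostelev (1993) for an equidistant design with independent Gaussian errors. Donoho (1994) treated the white noise model with arbitrary smoothness. Bertin (2004) and Gaïffas (2007) treated independent random designs with Gaussian errors. For $d=1$, our $c(\gamma)$ is the constant of Korostelev and Bertin. To our knowledge, the dependence of the constant on the mixing rate, as given by $\Gamma(\beta)$, is new. It comes from a maximal inequality (Lemma 3) and a construction that matches it (Lemma 7).

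Several ingredients are borrowed. The kernel $K$ and the use of disjoint bumps come from Korostelev (1993) and Donoho (1994). The function $\psi$ is that of Catoni (2012). Applying a bounded score to block sums is a variant of median-of-means; see Minsker (2019). Lemma 2 is a weak form of the coupling in Rio (2017, Chapter 5). Renewal processes are a standard source of extremal mixing sequences, as in Doukhan, Massart and Rio (1994). That many independent coordinates can separate strong mixing from absolute regularity is also known; see Han and Wu (2019).

**Remark 1.** The function $\Gamma$ is piecewise linear, with corners at $\gamma/2,\gamma/3,\dots$, and $\Gamma(\beta)>\gamma$ exactly when $\beta<\gamma/2$. For $p=1$ and $\nu=\infty$, the interval $(\beta_0,\gamma/2)$ is nonempty exactly when $d\ge6$. The ratio $\Gamma(\beta)/\gamma$ is the asymptotic factor by which dependence multiplies the required sample size. For example, it is $8/5$ when $p=1$, $\nu=\infty$, $d=10$ and $\beta=1/4$.

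**Remark 2.** The estimator uses $p$, $M_0$, $\sigma$ and $f_0$. It also uses $\beta$ when $\beta<\gamma/2$. We do not treat adaptation to these quantities, the endpoint $\beta=\beta_0$, or smoothness $p>1$.

## 2. Estimation of the conditional mean and median

In this section, all $O$ and $o$ terms are uniform over $\mathcal P_\beta$ and over $\mathbf x\in C$, and $n$ is large. We begin with two known inequalities. The first is in Hall and Heyde (1980, pages 277–278). The second is Lemma 2.2 of Dehling and Philipp (1982), and it is essential that its constant does not depend on $N$.

**Lemma 1.** *Let $\xi$ and $\xi'$ generate $\sigma$-fields with strong mixing coefficient at most $\alpha$.*

(i) *If they are real and $2<\nu\le\infty$, then $|\operatorname{cov}(\xi,\xi')|\le8\|\xi\|_\nu\|\xi'\|_\nu\,\alpha^{1-2/\nu}$.*

(ii) *If they are $\mathbb R^N$-valued and $\|\xi\|^2,\|\xi'\|^2\le R$ almost surely, then $|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le10\alpha R$.*

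Call a finite sequence of random elements *$\alpha$-separated* if the strong mixing coefficient between each initial segment and the rest of the sequence is at most $\alpha$.

**Lemma 2.** *Let $Z_1,\dots,Z_k$ be real, integrable and $\alpha$-separated. Let $Z_1^*,\dots,Z_k^*$ be independent with the same marginal laws. If $F$ is $1$-Lipschitz, then*
$$\Big|EF\Big(\sum_iZ_i\Big)-EF\Big(\sum_iZ_i^*\Big)\Big|\le16k\alpha+2\sum_iE(|Z_i|-1)_+ .$$

**Proof.** Clipping all variables to $[-1,1]$ accounts for the last term, so assume that $|Z_i|\le1$. Take the starred variables independent of the others, and put $A=\sum_{j<i}Z_j+\sum_{j>i}Z_j^*$. We have
$$F(A+Z_i)=F(A-1)+\int_{-1}^1F'(A+y)1_{\{Z_i>y\}}\,dy,$$
and likewise for $Z_i^*$. Hence
$$EF(A+Z_i)-EF(A+Z_i^*)=\int_{-1}^1\operatorname{cov}\big(F'(A+y),1_{\{Z_i>y\}}\big)\,dy .$$
Conditioning on the starred variables and using Lemma 1(i), we see that this is at most $16\alpha$ in absolute value. Now sum over $i$. □

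For independent vectors, the next lemma holds for every $w>\gamma$, by Markov's inequality and a union bound. Under strong mixing we instead count the large coordinates, and we follow this count as the threshold is repeatedly doubled.

**Lemma 3.** *For each $n$, let $(Z_{bz})_{z\le N}$, $b=1,\dots,B$, be an $\alpha_n$-separated sequence of random vectors. Suppose that $N\le n^{\gamma+o(1)}$, $B\le n^{o(1)}$, $\alpha_n\le n^{-\beta+o(1)}$, $|Z_{bz}|\le1$ and $Ee^{Z_{bz}}\le1$. Then, for $w>\Gamma(\beta)$,*
$$\lim_nP\Big(\max_{z\le N}\sum_{b=1}^BZ_{bz}\ge w\log n\Big)=0 .$$

**Proof.** For an interval $I\subset\{1,\dots,B\}$ and $u>0$, set
$$A_z(I,u)=\Big\{\sum_{b\in I}Z_{bz}\ge u\log n\Big\},\qquad N(I,u)=\sum_z1_{A_z(I,u)} .$$
Apply Lemma 2 with $F(x)=\min\{1,(x-u\log n+1)_+\}$, and apply Markov's inequality to the exponential of the independent sum. This gives
$$P(A_z(I,u))\le en^{-u}+16B\alpha_n\le n^{-\min(u,\beta)+o(1)} .\tag{2.1}$$
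Call the pair $(u,\phi)$ *good* if for every $\eta>0$ there is an $\eta'>0$ such that
$$\max_IP\big(N(I,u)>n^{\gamma-\phi+\eta}\big)=O(n^{-\eta'}).$$
By (2.1) and Markov's inequality, $(u,u)$ is good when $u\le\beta$. We claim that
$$(u,\phi)\text{ good and }u'>2u\quad\Longrightarrow\quad\big(u',\ \phi+\min(u,\beta)\big)\text{ good}.\tag{2.2}$$

Suppose that $A_z(I,u')$ occurs. Let $I'$ be the shortest initial segment of $I$ on which the sum reaches $u\log n$. The overshoot is at most one, so the sum over $I''=I\setminus I'$ also reaches $u\log n$. Consequently,
$$N(I,u')\le\sum_{(I',I'')}\ \sum_z1_{A_z(I',u)}1_{A_z(I'',u)},$$
where the outer sum is over the fewer than $B$ ways of cutting $I$ into two intervals.

Fix $\eta>0$ and put $R=n^{\gamma-\phi+\eta}$. For a given cut, define vectors by
$$\xi_z=1_{A_z(I',u)}1_{\{N(I',u)\le R\}},\qquad\xi_z'=1_{A_z(I'',u)}1_{\{N(I'',u)\le R\}} .$$
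Both have squared norm at most $R$. By Lemma 1(ii) and (2.1),
$$E\langle\xi,\xi'\rangle\le\Big(\max_zE\xi_z\Big)\sum_zE\xi_z'+10\alpha_nR\le Rn^{-\min(u,\beta)+o(1)} .$$
Outside an event of probability $O(Bn^{-\eta'})$, none of the counts $N(I',u)$ and $N(I'',u)$ exceeds $R$. Markov's inequality therefore yields
$$P\big(N(I,u')>Rn^{-\min(u,\beta)+\eta}\big)\le n^{-\eta+o(1)}+O(Bn^{-\eta'}).$$
Since $\eta$ is arbitrary, (2.2) follows.

Choose $w_0\in(\Gamma(\beta),w)$, and let $j\ge0$ be the least integer for which $u_0=2^{-j}w_0\le\beta$. Choose $u_1,\dots,u_j$ with $u_{i+1}>2u_i$ and $u_j\le w$. By (2.2), the pair $(u_j,\phi)$ is good for $\phi=u_0+\sum_{i<j}\min(u_i,\beta)$. If $j=0$, then $\phi=w_0>\gamma$. If $j\ge1$, then $u_i>\beta$ for $i\ge1$, and the definition of $\Gamma$ gives
$$\phi=2^{-(j-1)}w_0+(j-1)\beta>\gamma .$$
In either case the integer $N(\{1,\dots,B\},u_j)$ is zero with probability tending to one. □

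We next examine one block of the estimator. Fix $\mathbf x\in C$, and put $h=a^D$, which is of the same order as $\delta^d$. Set
$$K_t=K(\mathbf X_t-\mathbf x),\qquad\zeta_t=\sigma^{-2}K_t\,\chi(Y_t-\theta(\mathbf x)-a),\qquad v=\sigma^{-2}EK_0^2 .$$
By Condition 2 and (1.1),
$$v\asymp a^2h\asymp n^{-1}\log n,\qquad nv\ge2w\log n.\tag{2.3}$$
When $K_0>0$, Condition 1 gives $K_0\le\theta(\mathbf x)+a-\theta(\mathbf X_0)\le2a$. Under either part of Condition 4, it follows that, given $\mathbf X_0$, the variable $\chi(Y_0-\theta(\mathbf x)-a)$ has mean at most $-K_0$, second moment at most $\sigma^2+4a^2$ and bounded $L_\nu$ norm. Therefore
$$E\zeta_0\le-v,\qquad E\zeta_0^2\le(1+o(1))v,\qquad E|\zeta_0|=O(ah),\qquad\|\zeta_0\|_\nu=O(ah^{1/\nu}).\tag{2.4}$$
From here on, the mean and the median are treated together.

The function $H$ is convex and $1$-Lipschitz. It satisfies $H(x)\le x^2/2$, and $H(\lambda x)\le\lambda^2H(x)$ for $\lambda\ge1$. Hence
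$$H(x+y)\le\frac{H(x)}{1-\lambda}+\frac{H(y)}\lambda,\qquad0<\lambda<1.\tag{2.5}$$

**Lemma 4.** *Suppose that $\beta>\beta_0$, and let $S=\sum_{t=1}^\ell(\zeta_t-E\zeta_t)$. Then $EH(S)\le(1+o(1))\ell v/2$.*

**Proof.** Put $s=1-2/\nu$. By (2.4), $\|\zeta_0\|_\nu^2=O(vh^{-s})$. Hölder's inequality and Condition 3 give
$$E|\zeta_0\zeta_j|\le\|\zeta_0\|_\nu^2\,P(K_0K_j>0)^s=O\big(v\,\delta^{s\min(j,d)}\big),\qquad j\ge1.\tag{2.6}$$

*Case 1: $D(1-1/\nu)\le1$.* Here $\beta>\beta_0$ means that $\beta s>2$. By (2.4) and (2.6), $\operatorname{cov}(\zeta_0,\zeta_j)=o(v)$ for $1\le j<d$. For $j\ge d$, use also Lemma 1(i) and split the sum at $j=h^{-2/\beta}$:
$$\sum_{j\ge d}|\operatorname{cov}(\zeta_0,\zeta_j)|=O\Big(v\sum_{j\ge1}\min\{h^s,h^{-s}j^{-\beta s}\}\Big)=O(vh^{s-2/\beta})=o(v).$$
Thus $ES^2\le(1+o(1))\ell v$, which is enough.

*Case 2: $D(1-1/\nu)>1$.* Put $\kappa=1/(\nu-1)\in[0,1)$. Now $D>2\kappa$, and $\beta>\beta_0$ means that $(1+\beta)(D-2\kappa)>2+D$. Choose $\eta>0$ such that
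$$\kappa+\eta<1,\qquad(1+\beta)(D-2\kappa-3\eta)>2+D.\tag{2.7}$$
Set
$$\zeta_t'=\zeta_t1_{\{|\zeta_t|\le a^{1-\kappa-\eta}\}},\qquad m=\lfloor a^{-(D-2\kappa-3\eta)}\rfloor .$$
If $\nu<\infty$, then (2.4) gives $E|\zeta_0-\zeta_0'|=O(va^{\eta(\nu-1)})=o(v)$. If $\nu=\infty$, then $\zeta_0'=\zeta_0$. As $H$ is Lipschitz, we may replace $\zeta_t$ by $\zeta_t'$ in $S$.

Use (2.6) for $j<d$, and use the truncation and Condition 3 for $j\ge d$. We obtain
$$\sum_{j=1}^mE|\zeta_0'\zeta_j'|=o(v)+O(ma^{2-2\kappa-2\eta}h^2)=o(v).\tag{2.8}$$
Consider an interval of $k\le m$ times. Let $Z=\sum(\zeta_t'-E\zeta_t')$ and $A=\sum|\zeta_t'|$, both sums being over this interval. We have $|\zeta_t'|\le1/4$, and $EA=O(mah)$ is at most $1/2$. Hence
$$(|Z|-1)_+\le A1_{\{A\ge1/2\}}\le4\Big(A^2-\sum_t\zeta_t'^2\Big)=4\sum_{t\ne t'}|\zeta_t'\zeta_{t'}'| .$$
With (2.4) and (2.8), this shows that
$$E(|Z|-1)_+=o(kv),\qquad EZ^2\le(1+o(1))kv.\tag{2.9}$$

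Cut $\{1,\dots,\ell\}$ into intervals whose lengths alternate between $m$ and $m'=\lceil m/\log n\rceil$, the last interval being possibly shorter. Note that $m=o(\ell)$. Write $S=S_1+S_2$, where $S_1$ collects the long intervals and $S_2$ the short ones. Each is a sum of $O(\ell/m)$ centered variables that are $\alpha(m')$-separated. By (2.7), $\alpha(m')/m=o(a^{2+D})=o(v)$. The short intervals have total length $o(\ell)$. Lemma 2 with $F=H$, together with (2.9), therefore gives
$$EH(S_1)\le(1+o(1))\ell v/2,\qquad EH(S_2)=o(\ell v).$$
Apply (2.5), and let first $n\to\infty$ and then $\lambda\to0$. □

**Proof of Theorem 1.** We have
$$e^{\psi(x)}\le1+x+H(x),\qquad x\in\mathbb R .$$
For $x\le0$ this is an equality. For $x>0$ it is equivalent to $2H(x)+H(x)^2\ge x^2$, which holds on both pieces of $H$.

By (2.4), $\sum_{t=1}^\ell\zeta_t\le S-\ell v$. By (2.3), $\ell v\to0$, so $H(\ell v)=o(\ell v)$. The monotonicity of $\psi$, Lemma 4 and (2.5) now imply that
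$$E\exp\Big\{\psi\Big(\sum_{t\in I_b}\zeta_t\Big)\Big\}\le1-\ell v+EH(S-\ell v)\le1-(1-o(1))\frac{\ell v}2 .$$
Choose $w'\in(\Gamma(\beta),w)$. By (2.3) and $B\ell/n\to1$, the right side is at most $\exp(-w'B^{-1}\log n)$. Thus the variables
$$Z_{b\mathbf x}=\psi\Big(\sum_{t\in I_b}\zeta_t\Big)+w'B^{-1}\log n,\qquad\mathbf x\in C_n,$$
satisfy $|Z_{b\mathbf x}|\le1$ and $Ee^{Z_{b\mathbf x}}\le1$. Moreover, $\#C_n=O((\delta^{-1}\log n)^d)\le n^{\gamma+o(1)}$, and the blocks are $\alpha(g)$-separated with $\alpha(g)\le n^{-\beta+o(1)}$. Lemma 3, applied along an arbitrary sequence of laws in $\mathcal P_\beta$, gives
$$\sup_{P\in\mathcal P_\beta}P\big(\Psi_{\mathbf x}(\theta(\mathbf x)+a)\ge0\text{ for some }\mathbf x\in C_n\big)\to0.\tag{2.10}$$
The same argument applies to $-Y_t$. Hence, with probability tending to one uniformly,
$$\Psi_{\mathbf x}(\theta(\mathbf x)+a)<0<\Psi_{\mathbf x}(\theta(\mathbf x)-a)\quad\text{for all }\mathbf x\in C_n .$$
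Since $\Psi_{\mathbf x}$ is nonincreasing, this implies that $|\hat\theta_n-\theta|\le a$ on $C_n$. By Condition 1, $\|\hat\theta_n-\theta\|_\infty\le a+a(\log n)^{-p}<c\,\varepsilon_n$.

Under Condition 5(ii), choose $w'\in(\gamma,w)$ instead. By induction on the number of blocks, their joint law is within total variation distance $B\bar\alpha(g)$ of the product of their laws. The probability in (2.10) is then at most $\#C_n\,n^{-w'}+B\bar\alpha(g)$, which tends to zero. The rest of the proof is unchanged. □

## 3. Optimality of the constant

Throughout this section $n$ is large, and $f$ is a fixed density equal to $f_0$ on $U$.

The maximal correlation of two $\sigma$-fields is the largest correlation between square integrable variables measurable with respect to them. It dominates their strong mixing coefficient. We use Theorem 5.1 of Bradley (2005), whose assertion on maximal correlation is due to Csáki and Fischer:

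> **(P)** Suppose that the $\sigma$-fields $\mathcal A_z\vee\mathcal B_z$ are independent. Then the maximal correlation of $\bigvee_z\mathcal A_z$ and $\bigvee_z\mathcal B_z$ is the supremum of the maximal correlations of the pairs $(\mathcal A_z,\mathcal B_z)$. Their coefficients of strong mixing and of absolute regularity are at most the sums of the corresponding coefficients of the pairs.

Responses will be built from signs. Suppose that $(\mathbf X_t,S_t)$ is stationary with $S_t=\pm1$, and put $e(\mathbf x)=E(S_0\mid\mathbf X_0=\mathbf x)$. Suppose also that $|e|\le1/\log n$ and that $\sigma e$ satisfies Condition 1. Let $\sigma'=\sigma(1-1/\log n)$, and let $W_t$ be independent uniform variables on $(0,1)$, independent of everything else. Set
$$Y_t=\sigma S_t\ \text{ for the mean},\qquad Y_t=\sigma'S_tW_t\ \text{ for the median}.\tag{3.1}$$
Then $\theta=\sigma e$ and $\theta=\sigma'e/(1+|e|)$, respectively. In the second case the conditional density is at least $(1-|e|)/(2\sigma')\ge1/(2\sigma)$ on $(-\sigma',\sigma')$. Thus Conditions 1 and 4 hold. By (P), passing from $S_t$ to $Y_t$ does not increase the mixing coefficients.

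Dependence will be produced by concatenating words. A random *word* is obtained by drawing a type $j$ with probability $\pi_j$ and then a string of *letters*, whose law and length are determined by $j$. Words of type $0$ have length one and are called *short*. Let $L$ be the largest length and $\mu$ the mean length.

In the *stationary concatenation* $(\xi_i)_{i\in\mathbb Z}$, site $0$ occupies any specified position in a word of type $j$ with probability $\pi_j/\mu$. That word has the law of its type, and it is preceded and followed by independent random words. Let $R$ be the event that a word ends at site $0$. Then $P(R)=1/\mu$. Given $R$, the past $(\xi_i)_{i\le0}$ and the future $(\xi_i)_{i\ge1}$ are independent.

**Lemma 5.** *The stationary concatenation satisfies $\bar\alpha(k)\le\min\{3P(R^c),\ (1-\pi_0^L)^{\lfloor k/L\rfloor}\}$ for $k\ge1$.*

**Proof.** Conditioning on $R$ changes the joint law of past and future, and each of their two marginal laws, by at most $P(R^c)$ in total variation. This gives the first bound.

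The current word, with its type and the position in it, forms a stationary Markov chain. From any state, with probability at least $\pi_0^L$, the state $L$ steps later is a newly drawn short word. Doeblin's coupling gives the second bound. □

We now prepare the proof of Theorem 2. Choose $w\in(0,\Gamma(\beta))$ with $c(w)>c$, and define $a$, $\delta$ and $K$ as in Section 1. For some $k\ge0$ we have $k\beta+2^{-k}w<\gamma$. Hence there are $\beta'>\beta$ and $w'>w$ such that
$$\Phi(w')<\gamma,\qquad\text{where }\ \Phi(x)=\min_{k=0,1,\dots}(k\beta'+2^{-k}x),\quad x\ge0 .$$
The function $\Phi$ is concave and nondecreasing, $\Phi(0)=0$, and
$$\Phi(x)=\min\{x,\ \beta'+\Phi(x/2)\}.\tag{3.2}$$
Fix an integer $J\ge3$ so large that $\omega=w'/J$ satisfies $w/(J-2)<\omega<\beta'-\beta$. Fix $\omega'$ with $w/(J-2)<\omega'<\omega$. Put
$$h_0=f_0V_d\delta^d,\qquad m=\lceil nh_0/(J-2)\rceil,\qquad\Lambda=n^\omega .$$

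Consider a ball of radius $\delta$ with center $\mathbf x_*$, and let $\lambda(\mathbf x)=K(\mathbf x-\mathbf x_*)/\sigma$. For $s=\pm1$, let $P_s$ be the law of a letter $(\mathbf X,S)$ such that $\mathbf X$ is uniform on the ball, $S=\pm1$ and $E(S\mid\mathbf X)=s\lambda(\mathbf X)$. By (1.1),
$$mE\lambda(\mathbf X)^2=\Big(\frac{2w}{J-2}+o(1)\Big)\log n.\tag{3.3}$$

A *tile* is a string of $m$ letters designed to conceal $s$. Its covariates $\mathbf X_1,\dots,\mathbf X_m$ are independent and uniform on the ball. Write $\lambda_i=\lambda(\mathbf X_i)$. Call the index $i$ *masked* if $\sum_{l<i}\lambda_l^2\le2\omega'\log n$, and let $\sum'$ denote summation over the masked indices. Given the covariates, the masked $S_i$ are independent fair signs conditioned on the event
$$\Big|{\sum}'\lambda_iS_i\Big|\le\Big(2{\sum}'\lambda_i^2\Big)^{1/2}.\tag{3.4}$$
The remaining $S_i$ are drawn independently, with means $s\lambda_i$. Let $Q_s$ be the law of a tile.

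**Lemma 6.** (i) *$Q_s\le\Lambda P_s^{\otimes m}$.*

(ii) *There is a measure $Q^\circ$, with mass bounded away from zero, such that $Q^\circ\le Q_s$ for both values of $s$.*

(iii) *Under $Q_s$, $E(S_i\mid\mathbf X_i)=s\lambda(\mathbf X_i)\,P(i\text{ is not masked})$.*

**Proof.** By Chebyshev's inequality, (3.4) has probability at least $1/2$ for fair signs. Also $\sum'\lambda_i^2\le2\omega'\log n+1$, and $-\log(1+x)\le-x+x^2/2+|x|^3$ for $|x|\le1/2$. The likelihood ratio vanishes off the event (3.4). On that event it is at most
$$2{\prod}'(1+s\lambda_iS_i)^{-1}\le2\exp\Big\{\Big|{\sum}'\lambda_iS_i\Big|+\Big(\frac12+\frac a\sigma\Big){\sum}'\lambda_i^2\Big\}\le n^{\omega'+o(1)} .$$
This proves (i).

The two laws agree on the event $\sum_{i\le m}\lambda_i^2\le2\omega'\log n$. Its probability is bounded away from zero by (3.3) and Markov's inequality. This proves (ii).

Finally, (3.4) is invariant under reversal of all masked signs, so each of them has mean zero given the covariates. Whether $i$ is masked is independent of $\mathbf X_i$. This proves (iii). □

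Let a short word be one letter with law $P_s$. For $1\le j\le J$, let a word of type $j$ consist of $j$ independent tiles, and give it probability
$$\pi_j=q_j/m,\qquad q_j=n^{-\beta'-\Phi(j\omega/2)} .$$
Then $\mu=1+O(n^{-\beta'})$ and $\pi_0^{Jm}\to1$. We may assume that $\mu\le2$ and $\pi_0^{Jm}\ge1/2$. By (3.2),
$$\max(q_j,\Lambda^{-j})=n^{-\Phi(j\omega)},\qquad1\le j\le J.\tag{3.5}$$
The two terms correspond to the two ways in which a run of $j$ tiles can appear: as one word, or by chance among short words. The probabilities are chosen so that the two fragments of a long word are together much more likely to have arisen separately from shorter runs than their common origin would suggest. The next lemma gives the precise statement.

**Lemma 7.** *The stationary concatenation of these words has the following properties.*

(i) *The maximal correlation between $(\xi_i)_{i\le0}$ and $(\xi_i)_{i\ge1}$ is $O(n^{\omega-\beta'})$.*

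(ii) *The laws of $(\xi_1,\dots,\xi_{(J-1)m})$ for $s=1$ and $s=-1$ dominate a common measure of mass at least $c_1n^{-\Phi(w')}$, where $c_1>0$ does not depend on $n$.*

**Proof.** (i) Let $u$ and $v$ be functions of the past and of the future, respectively, each with mean zero and variance one. By conditional independence on $R$ and the Cauchy–Schwarz inequality,
$$|E(uv;R)|=\frac{|E(u;R^c)E(v;R^c)|}{P(R)}\le\frac{P(R^c)}{P(R)}=\mu-1=O(n^{-\beta'}).\tag{3.6}$$

Let $\Pi$ be the law of the past given $R$, so that $\int u^2d\Pi\le2$. For $0\le i<J$ and $0\le l\le m$, let $\Pi_{il}$ be the law of the left-infinite string made of three independent parts, in this order: a string with law $\Pi$, then $i$ tiles, then $l$ independent $P_s$ letters. Put $u_{il}^2=\int u^2d\Pi_{il}$. We compare $\Pi_{il}$ with $\Pi$ in two ways.

First, under $\Pi$ the last $im+l$ words are all short with probability at least $1/2$. By Lemma 6(i), $\Pi_{il}\le2\Lambda^i\Pi$. Hence $u_{il}^2\le4\Lambda^i$.

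Second, fix $i\ge1$, and consider the event that the last $l$ words are short and the preceding word has type $i$. These events are disjoint for different $l$, so $\sum_{l=0}^m\pi_i\pi_0^l\,\Pi_{il}\le\Pi$. Hence $\sum_{l=0}^mu_{il}^2\le4m/q_i$.

Combining the two bounds with (3.5), we get
$$\frac1m\sum_{l=0}^mu_{il}^2\le8n^{\Phi(i\omega)},\qquad0\le i<J.\tag{3.7}$$
Define $v_{il}$ in the same way for a future made of $l$ independent $P_s$ letters, then $i$ tiles, then independent words. The same argument gives (3.7) for $v_{il}$.

On $R^c$, site $0$ is letter number $im+l\ge1$ of a word of type $j$, for some $0\le i<j\le J$ and $0\le l<m$. Each such configuration has probability at most $q_j/m$. The word has $i$ tiles in the past, then a tile with $l$ letters in the past and $m-l$ in the future, and then $j-1-i$ further tiles. Bound the law of the middle tile by $\Lambda P_s^{\otimes m}$. This makes past and future independent, so the conditional expectation of $|uv|$ is at most $\Lambda u_{il}v_{j-1-i,m-l}$. By the Cauchy–Schwarz inequality in $l$ and (3.7),
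$$E(|uv|;R^c)\le8\Lambda\sum_{j=1}^J\sum_{i=0}^{j-1}q_j\,n^{\{\Phi(i\omega)+\Phi((j-1-i)\omega)\}/2}.$$
Since $\Phi$ is concave and nondecreasing, the last exponent is at most $\Phi(j\omega/2)$. The right side is therefore at most $8J^2n^{\omega-\beta'}$. Together with (3.6), this proves (i).

(ii) With probability at least $\pi_0^{Jm}/\mu\ge1/4$, the sites $1,\dots,Jm$ all carry short words. Their conditional law is then $P_s^{\otimes Jm}\ge\Lambda^{-J}(Q^\circ)^{\otimes J}$. This gives a common minorant with mass of order $\Lambda^{-J}$.

With probability $q_J/\mu$, site $1$ lies in the first tile of a word of type $J$. That word then covers the sites $1,\dots,(J-1)m$. Its law dominates $(Q^\circ)^{\otimes J}$, and the law of its position does not depend on $s$. This gives a common minorant with mass of order $q_J$.

Take the one with the larger mass, and use (3.5) with $J\omega=w'$. □

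**Proof of Theorem 2.** Choose $N\asymp\delta^{-d}=n^{\gamma+o(1)}$ balls of radius $\delta$ in $C$, with centers $\mathbf x_1,\dots,\mathbf x_N$, such that any two balls are at distance at least $2^{1/p}\delta$. Given signs $s_1,\dots,s_N$, let $\xi^z$ be the stationary concatenation for the $z$th ball with $s=s_z$. Let $\xi^0$ consist of independent letters, each having a covariate drawn from $f$ conditioned to lie outside the balls and an independent fair sign.

Give the times $t\in\mathbb Z$ independent labels in $\{0,\dots,N\}$, each $z\ge1$ having probability $h_0$. The labels and the sequences $\xi^0,\dots,\xi^N$ are mutually independent. At the successive times $t\ge1$ with label $z$, let $(\mathbf X_t,S_t)$ be $\xi_1^z,\xi_2^z,\dots$. At the times $t\le0$ with label $z$, taken backwards, use $\xi_0^z,\xi_{-1}^z,\dots$. Define $Y_t$ by (3.1). A time shift moves each $\xi^z$ by an amount that depends only on the labels, so the resulting process is stationary.

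*Conditions 1–4.* Whatever the types of the words, the covariates in $\xi^z$, $z\ge1$, are independent and uniform on their ball. Hence the $\mathbf X_t$ are independent with density $f$, and Conditions 2 and 3 hold. By Lemma 6(iii),
$$\sigma e(\mathbf x)=\kappa_n\sum_zs_zK(\mathbf x-\mathbf x_z)$$
for a number $\kappa_n\in[\pi_0/\mu,1]$. Each bump satisfies Condition 1. For $\mathbf x$ and $\mathbf x'$ in different balls, $2a\le M_0\|\mathbf x-\mathbf x'\|^p$. Thus $\sigma e$ satisfies Condition 1, and so Conditions 1 and 4 hold for the process. Moreover,
$$s_z\theta(\mathbf x_z)=(1-o(1))a>c\,\varepsilon_n,\qquad1\le z\le N.\tag{3.8}$$

*Condition 5(i).* By Lemma 7(i) and (P),
$$\alpha(k)\le\alpha(1)=O(n^{\omega-\beta'}).$$
The number of balls does not enter this bound. Choose $\eta>0$ with $\beta(1+\eta)<\beta'-\omega$. Then $k^\beta\alpha(k)\to0$ uniformly over $k\le n^{1+\eta}$.

For larger $k$, condition on the labels at times $1,\dots,k-1$, and let $G_z$ be the number of them equal to $z$. By the stationarity of the $\xi^z$, this conditioning changes neither the law of the observations up to time $0$ nor the law of those from time $k$ on. The former use the letters $\xi_i^z$ with $i\le0$, and the latter use those with $i>G_z$. By (P) and Lemma 5,
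$$\alpha(k)\le N\,E\,2^{-\lfloor G_1/(Jm)\rfloor}\le3N\exp(-c_2k/n)$$
for some $c_2>0$. The last step uses Chernoff's bound for the event $G_1<kh_0/3$, together with $Jm=O(nh_0)$ and $h_0\ge1/n$. When $k>n^{1+\eta}$, we have $N\le k$ and $k/n\ge k^{\eta/(1+\eta)}$. So $k^\beta\alpha(k)\to0$ uniformly in this range too. All $2^N$ laws therefore belong to $\mathcal P_\beta$.

*The testing bound.* Let $s_1,\dots,s_N$ be independent fair signs. The number $(J-1)m$ exceeds $nh_0$ by a fixed factor, and $nh_0$ grows at least like a positive power of $n$. By Chernoff's bound, with probability tending to one no label $z\ge1$ occurs more than $(J-1)m$ times in the sample. On this event the sample is a function of the $N$ vectors $(\xi_1^z,\dots,\xi_{(J-1)m}^z)$ and of variables independent of these vectors and of the $s_z$.

The pairs formed by $s_z$ and the $z$th vector are independent. By Lemma 7(ii), any rule therefore recovers all the signs with probability at most
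$$\big(1-\tfrac12c_1n^{-\Phi(w')}\big)^N+o(1).$$
This tends to zero because $\Phi(w')<\gamma$. By (3.8), on the event $\|T_n-\theta\|_\infty<c\,\varepsilon_n$ the rule $\operatorname{sign}T_n(\mathbf x_z)$ recovers them all. This proves the first assertion.

If $c<c(\gamma)$, choose $w<w'<\gamma$ with $c(w)>c$, and use short words only. The pairs $(\mathbf X_t,Y_t)$ are then independent. The first minorant in the proof of Lemma 7(ii) still has mass of order $\Lambda^{-J}=n^{-w'}$, and the same testing bound applies. □

**Proof of Theorem 3.** Put $D'=\min\{D,(1-1/\nu)^{-1}\}$, so that $1/\beta_0=D/(2D')-1/\nu$. Since $\beta<\beta_0$, we have $2D'(1/\nu+1/\beta)>D$. We can therefore fix $s\in(0,r/2)$ so small that $u=n^{-r+2s}$ satisfies
$$nu^{2+2D'(1/\nu+1/\beta)}\to0.\tag{3.9}$$
Let $\mathbf x_*$ be an interior point of $C$, and let $f_*$ be the density proportional to $(u-\|\mathbf x-\mathbf x_*\|^p)_+$. Then $\max f_*\asymp u^{-D}$. Set
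$$\phi=\frac{u^{2D'}}{\log n},\qquad m=\lfloor u^{-2D'/\beta}\rfloor,\qquad\rho=u^{D-D'},\qquad\tau=u^{-D'/\nu},\qquad b=u^{1-D'(1-1/\nu)} .$$
Note that $\rho\le1$, $b\le1$ and $\phi\rho\max f_*\to0$.

An *ordinary* letter $(\mathbf X,S)$ has a covariate with density $(f-\phi\rho f_*)/(1-\phi\rho)$ and an independent fair sign. A short word is one ordinary letter. A long word has length $m$ and carries a random sign $S^*$. Given $S^*$, its letters are independent. Each is ordinary with probability $1-\rho$; otherwise its covariate has density $f_*$ and $S=\tau S^*$. Choose the probability of a long word so that site $0$ of the stationary concatenation lies in one with probability $\phi$. Use the letters as $(\mathbf X_t,S_t)$. For the mean, take $Y_t=\sigma S_t/2$. For the median, where $\tau=1$, use (3.1). We compare the laws obtained with $ES^*=0$ and with $ES^*=b$.

In both cases $\mathbf X_0$ has density $f$. The function $e(\mathbf x)=E(S_0\mid\mathbf X_0=\mathbf x)$ vanishes in the first case. In the second it equals $b\tau\phi\rho f_*(\mathbf x)/f_0$, which is $(u-\|\mathbf x-\mathbf x_*\|^p)_+$ times a factor of order $1/\log n$. Thus Condition 1 holds, and the two values of $\theta(\mathbf x_*)$ differ by more than $2n^{-r+s}$. If $\nu<\infty$, then
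$$E(|S_0|^\nu\mid\mathbf X_0)\le1+\tau^\nu\phi\rho\max f_*/f_0=1+o(1),$$
and if $\nu=\infty$, then $|S_0|=1$. So Condition 4 holds.

Given the positions and types of the words, the covariates are independent. On $U$, their conditional densities are at most $f_0+o(1)$ in short words and at most $f_0+o(1)+\rho\max f_*$ in long words. Since $\phi(\rho\max f_*)^2\to0$, the Cauchy–Schwarz inequality gives
$$P(\mathbf X_0\in G,\ \mathbf X_j\in G)\le(f_0^2+o(1))\operatorname{vol}(G)^2$$
for all balls $G\subset U$ and all $j\ge1$. This implies Condition 3.

Next, $P(R^c)\le\phi$ and $1-\pi_0^m\le m(1-\pi_0)=\phi\mu\le2\phi$. By Lemma 5, $\bar\alpha(k)\le(3\phi)^{\max(1,\lfloor k/m\rfloor)}$. As $\phi m^\beta\to0$, Condition 5(ii) holds. Both laws therefore belong to $\bar{\mathcal P}_\beta$.

The two constructions differ only through the signs of the long words. The expected number of long words meeting $\{1,\dots,n\}$ is at most $\phi+n\phi/m$. Each such sign contributes at most $b^2$ to the Kullback–Leibler divergence of the second law from the first. By (3.9), the divergence between the laws of the sample is at most
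$$b^2(\phi+n\phi/m)=o(1)+O\big(nu^{2+2D'(1/\nu+1/\beta)}\big)=o(1).$$
By Pinsker's inequality, their total variation distance tends to zero. No estimate is within $n^{-r+s}$ of both values of $\theta(\mathbf x_*)$, so one of the two error probabilities is at least $1/2-o(1)$. □
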